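\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\et}{\epsilon_t}

\title{\LARGE\bf A Short Convergence Proof for the Signal-Injection Adaptive Observer of the Levitated Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary convergence proof for the adaptive observer of Yi, Ortega, Siguerdidjane and Zhang, which recovers the state of a levitated ball from current and voltage by means of a probing signal of period $\eps$. We assume that the state and the control are bounded, that the air gap stays away from zero, and that the nominal control moves by $\bigO(\eps)$ in one period. If the gain of the virtual output filter is of order $1/\eps$, the state and resistance errors then converge exponentially to a set of size $\bigO(\eps)$. The proof uses no averaging theory and no converse Lyapunov theorem, and it dispenses with the original hypothesis of a persistently exciting current. The conditions on the variation of the control and on the gain are not written in the original statement. We show by examples that the $\bigO(\eps)$ bound is false if either is omitted.
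\end{abstract}

\section{Introduction}
\label{sec1}

The position of a magnetically levitated ball determines the inductance of the coil, so it can be read from the response of the current to a fast voltage signal. This principle is widely used in self-sensing devices, see, \emph{e.g.}, \cite{gluck}. Combes \emph{et al.} \cite{combes} gave it a general form, in which the injected signal creates a ``virtual'' output. On that basis Yi, Ortega, Siguerdidjane and Zhang \cite{source} built an observer for the flux, position and momentum of the ball that also identifies the resistance. Their main result, \cite[Proposition 5]{source}, is that the asymptotic error is of the order of the probing period $\eps$. Different observers, which avoid probing but need a known resistance and an excitation condition, are given in \cite{bobtsov} and, for a magnetic bearing, in \cite{zarina}.

The analyses of this observer that we know, in \cite{source} and in its extended version \cite{long}, have three ingredients. First, second-order averaging compares the plant with a copy that receives no probing signal. This comparison holds on a finite horizon, and its extension to all times in \cite{combes} requires an exponentially stable averaged system. Second, a Taylor expansion produces a scalar regression, whose gradient estimator is treated in \cite{long} with a converse Lyapunov theorem and a perturbation lemma. Third, the resistance estimator is handled by assuming a persistently exciting (PE) current and appealing to adaptive control theory \cite{sastry}.

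In this paper these tools are replaced by three short computations along the true trajectory.
\begin{itemize}
\item On the window seen by the filter, the output is a multiple of the probing ripple plus an affine function of time, up to $\bigO(\eps^2)$. The filter keeps the first term and annihilates the second.
\item A ball that does not fall needs current. One differential inequality turns this fact into excitation of the resistance regressor, so no PE hypothesis is needed.
\item Each error is governed by a scalar linear equation, which is solved by variation of constants.
\end{itemize}
No external result is invoked. The observer and the order in which its errors are estimated are those of \cite{source}, and our auxiliary error variables are close to the ones used there. The filtering operation already appears in \cite{combes}, and a lower bound of order $1/\eps$ on the filter gain was introduced in \cite{long}.

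Section \ref{sec2} fixes the model and the hypotheses. Section \ref{sec3} treats the virtual output filter and Section \ref{sec4} the remaining estimators. The main result is stated in Section \ref{sec5}. Section \ref{sec6}, which is not part of the proof, shows why two conditions left out of the statement in \cite{source} must be included. Section \ref{sec7} concludes.

\medskip
\textbf{Notation.} Constants in $\bigO(\cdot)$ may depend on the fixed data $m,g,k,R,\kappa,\ell,A_0,n,a,\gamma_R,\gamma_\lambda,\gamma_p$ introduced below. They do not depend on time, on $\eps\in(0,1]$, on the filter gain $\gamma$, or on the initial state of the observer. We write $\et$ for a term bounded by $Me^{-\rho t}$ with $\rho>0$. Both $M$ and $\rho$ may depend on $\eps$ and $\gamma$, and $M$ also on the solution considered. A tilde denotes an estimate minus the true value.

\section{Model and Problem Formulation}
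\label{sec2}

Let $x_1$ be the flux linkage, $x_2<0$ the position of the ball measured from the point of infinite inductance, and $x_3$ its momentum. The model is
\begin{equation}
\label{model}
\begin{aligned}
\dot x_1&=\frac{R}{k}y+u, & \dot x_2&=\frac{x_3}{m},\\
\dot x_3&=\frac{x_1^2}{2k}-mg,\qquad & y&=x_1x_2 .
\end{aligned}
\end{equation}
The voltage $u$ and the current $i=-y/k$ are measured. The constants $m,g,k>0$ are known and the resistance $R>0$ is not. The voltage is the sum of a nominal control and a probing signal,
\begin{equation}
\label{input}
u=u_C+s,\qquad s(t)=A_0\sin\frac{2\pi t}{\eps},
\end{equation}
with $A_0>0$. Put
\[
S(t):=-\frac{A_0}{2\pi}\cos\frac{2\pi t}{\eps},\qquad \sigma:=\frac{A_0^2}{8\pi^2}.
\]
Then $\eps\dot S=s$, and the means of $S$ and $S^2$ over a period are $0$ and $\sigma$.

\medskip
\noindent\textbf{Problem.} Prove that the estimate $\hat x$ of \cite{source} satisfies
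\begin{equation}
\label{goal}
\limsup_{t\to\infty}|\hat x(t)-x(t)|\le\bigO(\eps),
\end{equation}
with an exponentially decaying transient.

\begin{assumption}
\label{ass}
There are constants $\kappa>0$ and $\ell<0$, independent of $\eps$, such that for all $t,\tau\ge0$:
\begin{itemize}
\item[(a)] $|x(t)|\le\kappa$, $|u_C(t)|\le\kappa$ and $x_2(t)\le\ell$;
\item[(b)] $|u_C(t)-u_C(\tau)|\le\kappa\eps$ whenever $|t-\tau|\le\eps$.
\end{itemize}
\end{assumption}

By (a) and \eqref{model}, the signals $y$, $\dot x$ and $\dot y$ are $\bigO(1)$.

\begin{remark}
Part (a) collects Assumption 1, footnote 1 and inequality (21) of \cite{source}. Part (b) is the separation of time scales used there without being stated. Indeed, the appendix of \cite{source} needs uniform bounds on the first two derivatives of the averaged output $\bar y$. Since $\dot{\bar y}$ equals $\bar x_2u_C$ plus a polynomial in the averaged state $\bar x$, this amounts to a bound on $\dot u_C$. Condition (b) is weaker. For instance, it also holds for a Lipschitz signal that is sampled and held with period $\eps$.
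\end{remark}

\section{Signal Injection and Virtual Output Filter}
\label{sec3}

The only stability fact that we need is the following textbook estimate.

\begin{lemma}
\label{scalar}
Let $\dot e=-\alpha(t)e+\beta(t)$ for $t\ge t_0$, where $\alpha\ge0$ and $|\beta|\le\beta_0+\et$. Suppose that $\mu>0$ and $T\ge0$ satisfy
\[
\int_\tau^t\alpha\ \ge\ \mu(t-\tau-T),\qquad t\ge\tau\ge t_0 .
\]
Then $|e|\le(T+1/\mu)\beta_0+\et$.
\end{lemma}

\begin{proof}
With $\Phi(t,\tau):=\exp(-\int_\tau^t\alpha)$ we have
\[
e(t)=\Phi(t,t_0)e(t_0)+\int_{t_0}^t\Phi(t,\tau)\beta(\tau)\,d\tau .
\]
The factor $\Phi(t,\tau)$ is at most $\min\{1,\exp(-\mu(t-\tau-T))\}$, whose integral over $\tau\le t$ is $T+1/\mu$. The other contributions are bounded by a decaying exponential and by the convolution of two such exponentials.
\end{proof}

The virtual output of \eqref{model} is $x_2$. To extract it, fix an integer $n\ge1$, set $d=n\eps$, and subtract the mean of $y$ on the window $[t-2d,t]$ from its value at the midpoint:
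\begin{equation}
\label{Y}
Y(t):=y(t-d)-\frac1{2d}\int_{t-2d}^t y(\tau)\,d\tau .
\end{equation}
At negative times $y$ may be replaced by any bounded measurable function.

\begin{lemma}
\label{window}
Under Assumption \ref{ass}, for $t\ge2d$,
\[
\Delta(t):=\frac{Y(t)}{\eps}-S(t)x_2(t)=\bigO(\eps).
\]
\end{lemma}

\begin{proof}
Differentiating $y=x_1x_2$ gives
\[
\dot y=x_2s+\psi,\qquad \psi:=x_2\Big(\frac Rk y+u_C\Big)+\frac{x_1x_3}{m}.
\]
Fix $t$. On the window, $x$, $y$ and $u_C$ are bounded and vary by $\bigO(\eps)$. Hence $\dot y(\tau)=x_2(t)s(\tau)+\psi(t)+\bigO(\eps)$ there. The window has length $2n\eps$, so one integration yields
\[
y(\tau)=\eps x_2(t)S(\tau)+P(\tau)+\bigO(\eps^2),
\]
with $P$ affine. The operation \eqref{Y} sends $P$ to zero, sends $S$ to $S(t-d)=S(t)$, and at most doubles the bound on the remainder.
\end{proof}

The virtual output filter of \cite{source}, with gain $\gamma>0$ and with the projection prescribed in its footnote 2, is
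\begin{equation}
\label{filter}
\dot{\hat\theta}_2=\gamma S\,(Y-S\hat\theta_2),\qquad
\hat x_2=\min\{\hat\theta_2/\eps,\ \ell\}.
\end{equation}
Here $\hat x_2$ is the signal called $\hat y_v$ in \cite{source}. We express all errors in terms of
\begin{equation}
\label{nu}
\nu:=\frac{(1+\gamma\eps)^2}{\gamma},
\end{equation}
which is a constant multiple of $\eps$ when $\gamma\eps$ is held fixed.

\begin{proposition}
\label{prop1}
Under Assumption \ref{ass}, the filter \eqref{filter} gives $|\tilde x_2|\le\bigO(\nu)+\et$.
\end{proposition}

\begin{proof}
The signal $\eta:=\hat\theta_2/\eps-x_2$ satisfies
\[
\dot\eta=-\gamma S^2\eta+\gamma S\Delta-\frac{x_3}{m}.
\]
By Lemma \ref{window}, the last two terms are $\bigO(1+\gamma\eps)$ for $t\ge2d$. Counting the full periods in $[\tau,t]$ gives $\int_\tau^t\gamma S^2\ge\gamma\sigma(t-\tau-\eps)$. Thus, by Lemma \ref{scalar},
\[
|\eta|\le\Big(\eps+\frac1{\gamma\sigma}\Big)\bigO(1+\gamma\eps)+\et=\bigO(\nu)+\et .
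\]
Finally, $|\tilde x_2|\le|\eta|$ because $x_2\le\ell$.
\end{proof}

\section{Adaptive Observer Analysis}
\label{sec4}

We now follow the position error through the other three estimators of \cite{source}. Their gains $a,\gamma_R,\gamma_\lambda,\gamma_p$ are arbitrary positive constants.

\subsection{Resistance identification}

The resistance estimator is
\begin{equation}
\label{res}
\begin{aligned}
\dot v_1&=a(u-v_1),\qquad \dot v_2=a(y/\hat x_2-v_2),\\
\dot\phi_R&=a(y/k-\phi_R),\\
\dot{\hat R}&=\gamma_R\phi_R\big(ay/\hat x_2-v_1-av_2-\phi_R\hat R\big).
\end{aligned}
\end{equation}
Since $|y|\le\kappa^2$, there is a time $t_0$ after which $|\phi_R|\le1+\kappa^2/k$. The classical way to proceed is to assume that $y$ is PE and to transfer this property through the filter \cite{sastry}. Here gravity gives the excitation of $\phi_R$ directly.

\begin{lemma}
\label{gravity}
Under Assumption \ref{ass}(a), there are $\mu,T>0$, depending only on the fixed data, such that
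\[
\int_\tau^t\phi_R^2\ \ge\ \mu(t-\tau-T),\qquad t\ge\tau\ge t_0 .
\]
\end{lemma}

\begin{proof}
Let $V:=y\phi_R-2a\ell^2x_3$ and $G:=a\ell^2mg$. For $t\ge t_0$, both $|V|$ and $|\dot y-ay|$ are bounded by a constant $C$ that depends only on the fixed data. From \eqref{model}, \eqref{res} and $x_2^2\ge\ell^2$,
\begin{align*}
\dot V&=2G+(\dot y-ay)\phi_R+\frac ak x_1^2(x_2^2-\ell^2)\\
&\ge2G-C|\phi_R|\ \ge\ G-\frac{C^2}{4G}\phi_R^2 .
\end{align*}
Integration over $[\tau,t]$ gives the claim with $\mu=4G^2/C^2$ and $T=2C/G$.
\end{proof}

\begin{proposition}
\label{prop2}
Under Assumption \ref{ass}, the estimator \eqref{res} gives $|\tilde R|\le\bigO(\nu)+\et$.
\end{proposition}

\begin{proof}
Put
\begin{align*}
r&:=y/\hat x_2-x_1=-x_1\tilde x_2/\hat x_2,\\
\delta&:=ax_1-v_1-av_2-R\phi_R .
\end{align*}
Substituting \eqref{model} and \eqref{res}, we obtain
\begin{align*}
\dot\delta&=-a\delta-a^2r,\\
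\dot{\tilde R}&=-\gamma_R\phi_R^2\tilde R+\gamma_R\phi_R(\delta+ar).
\end{align*}
Since $|\hat x_2|\ge|\ell|$, Proposition \ref{prop1} gives $|r|\le\bigO(\nu)+\et$. Lemma \ref{scalar} passes this bound to $\delta$ and then, by Lemma \ref{gravity}, to $\tilde R$.
\end{proof}

\subsection{Flux observer}

The flux estimate is generated by
\begin{equation}
\label{flux}
\dot{\hat x}_1=\frac{\hat R}{k}y+u-\gamma_\lambda(y-\hat x_2\hat x_1).
\end{equation}

\begin{proposition}
\label{prop3}
Under Assumption \ref{ass}, the observer \eqref{flux} gives $|\tilde x_1|\le\bigO(\nu)+\et$.
\end{proposition}

\begin{proof}
As $\hat x_2\hat x_1-y=\hat x_2\tilde x_1+x_1\tilde x_2$,
\[
\dot{\tilde x}_1=\gamma_\lambda\hat x_2\tilde x_1+\gamma_\lambda x_1\tilde x_2+\frac yk\tilde R .
\]
Propositions \ref{prop1} and \ref{prop2} bound the last two terms, and Lemma \ref{scalar} applies with $\alpha=-\gamma_\lambda\hat x_2\ge\gamma_\lambda|\ell|$.
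\end{proof}

\subsection{Momentum observer}

The last block is
\begin{equation}
\label{mom}
\hat x_3=z+\gamma_p\hat x_2,\qquad
\dot z=-\frac{\gamma_p}{m}\hat x_3+\frac{\hat x_1^2}{2k}-mg .
\end{equation}

\begin{proposition}
\label{prop4}
Under Assumption \ref{ass}, the observer \eqref{mom} gives $|\tilde x_3|\le\bigO(\nu+\nu^2)+\et$.
\end{proposition}

\begin{proof}
Let $\zeta:=z+\gamma_px_2-x_3$, so that $\tilde x_3=\zeta+\gamma_p\tilde x_2$. Then
\[
\dot\zeta=-\frac{\gamma_p}{m}\zeta-\frac{\gamma_p^2}{m}\tilde x_2+\frac{2x_1\tilde x_1+\tilde x_1^2}{2k}.
\]
By Propositions \ref{prop1} and \ref{prop3}, the last two terms are bounded by $\bigO(\nu+\nu^2)+\et$. By Lemma \ref{scalar} so is $\zeta$, and hence so is $\tilde x_3$.
\end{proof}

\section{Convergence of the Adaptive Observer}
\label{sec5}

\begin{proposition}[Main result]
\label{main}
Let a trajectory of \eqref{model}, \eqref{input} satisfy Assumption \ref{ass}, with $\eps\in(0,1]$. For all gains $a,\gamma,\gamma_R,\gamma_\lambda,\gamma_p>0$ and every initial state, the seventh-order observer \eqref{filter}, \eqref{res}, \eqref{flux}, \eqref{mom} has a unique solution on $[0,\infty)$, and
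\begin{equation}
\label{allgains}
|\hat x-x|+|\hat R-R|\le\bigO(\nu+\nu^2)+\et ,
\end{equation}
with $\nu$ as in \eqref{nu}. In particular, suppose that $\gamma=\gamma_0/\eps$, with $\gamma_0$ in any fixed compact subset of $(0,\infty)$. Then
\[
|\hat x-x|+|\hat R-R|\le\bigO(\eps)+\et ,
\]
with a constant that also depends on that subset, and \eqref{goal} holds.
\end{proposition}

\begin{proof}
Order the states as $\hat\theta_2,v_1,v_2,\phi_R,\hat R,\hat x_1,z$. Each obeys a scalar linear equation whose coefficients are determined by the plant signals and the preceding states. These coefficients are locally bounded because $\hat x_2\le\ell<0$, which gives existence and uniqueness. Adding the bounds of Propositions \ref{prop1}--\ref{prop4} gives \eqref{allgains}. For $\gamma=\gamma_0/\eps$ we have $\nu=\eps(1+\gamma_0)^2/\gamma_0$.
\end{proof}

\begin{remark}
The observer above is the one defined in Propositions 1--4 of \cite{source}, to which the proof of its Proposition 5 refers. The summary display in that proposition contains misprints, among them several signs and $\eps\chi_1$ in place of $\chi_1/\eps$.
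\end{remark}

\section{Examples}
\label{sec6}

The statement in \cite{source} mentions neither Assumption \ref{ass}(b) nor a relation between $\gamma$ and $\eps$. Read literally, with $\gamma$ fixed as $\eps\to0$, it is false. The next proposition shows that (b) cannot be deleted, and that Proposition \ref{main} yields \eqref{goal} for every scaling of $\gamma$ under which \eqref{goal} holds in general.

\begin{proposition}
\label{sharp}
Fix $\ell<0$ and take $\kappa$ large enough.
\begin{itemize}
\item[(i)] For each $\eps\in(0,1]$ there is a trajectory satisfying Assumption \ref{ass}(a) along which $\tilde x_2\to1$ for every $\gamma>0$.
\item[(ii)] There are trajectories, one for each small $\eps$, that satisfy Assumption \ref{ass} and have the following property. If \eqref{goal} holds along them with gains $\gamma=\gamma(\eps)$, then $\gamma\eps$ stays bounded away from $0$ and $\infty$ as $\eps\to0$.
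\end{itemize}
\end{proposition}

The proof is in the Appendix. Restoring the PE hypothesis of \cite{source} does not exclude these examples. Indeed, Assumption \ref{ass}(a) gives $ki^2\ge2\ell^2(\dot x_3+mg)$, and integration shows that the current is always PE.

\section{Concluding Remarks}
\label{sec7}

Under Assumption \ref{ass}, the convergence of the observer of \cite{source} follows from one integration over the filter window, one differential inequality and five scalar linear equations. Two comments delimit the result.
\begin{itemize}
\item Lemma \ref{window} uses the form of \eqref{model}. We do not reprove the results of \cite{combes,long} for general nonlinear systems.
\item As in \cite{source}, the result concerns the observer along a given trajectory. We make no claim that a controller fed with the estimates keeps Assumption \ref{ass} valid.
\end{itemize}

\appendix
\section*{Proof of Proposition \ref{sharp}}

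(i) Take the constant state $x=(\sqrt{2kmg},\ \ell-1,\ 0)$ and the control $u_C=-Ry/k-s$, which cancels the probing signal. Then $Y=0$ for $t\ge2d$, so $\hat\theta_2\to0$ and $\hat x_2\to\ell=x_2+1$.

\medskip
(ii) \emph{The trajectories.} For small $\eps$ let
\[
x_1:=b\cos t+\eps S,\qquad b:=\sqrt{4kmg-2\sigma\eps^2}.
\]
Expanding the square gives $x_1^2/(2km)-g=g\cos2t+w$. Here $w$ is a sum of four cosines with amplitudes $\bigO(\eps)$ and frequencies $2$, $2\pi/\eps\pm1$ and $4\pi/\eps$. Let $W$ be the combination of the same cosines with $\ddot W=w$, so that $W,\dot W,\ddot W=\bigO(\eps)$. With $L:=1+g-\ell$, set
\begin{gather*}
x_2:=-L-\frac g4\cos2t+W,\qquad x_3:=m\dot x_2,\\
u_C:=-b\sin t-\frac Rk x_1x_2 .
\end{gather*}
This solves \eqref{model}, \eqref{input}. The signals $x,\dot x,u_C,\dot u_C$ are bounded uniformly in $\eps$, and $x_2\le\ell-1$ for small $\eps$. Thus Assumption \ref{ass} holds.

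Suppose \eqref{goal} holds. Then there is $K$ such that, for each small $\eps$, we have $|\tilde x_2|\le K\eps<1$ at all large times. From here on, constants may depend on $K$. At such times the projection in \eqref{filter} is inactive, so
\begin{equation}
\label{speed}
\dot{\hat x}_2=\gamma S(\Delta-S\tilde x_2).
\end{equation}
Let $t_*$ be a sufficiently large multiple of $2\pi$.

\emph{Lower bound on $\gamma\eps$.} By Lemma \ref{window} and \eqref{speed}, $\dot{\hat x}_2=\bigO(\gamma\eps)$. On $[t_*,t_*+\pi/2]$ the position rises by $g/2+\bigO(\eps)$, and therefore so does $\hat x_2$. Hence $\gamma\eps$ is bounded away from zero.

\emph{Upper bound on $\gamma\eps$.} Let $t\in[t_*,t_*+2\eps]$ and $\tau\in[t-2d,t]$. Then $\dot x_2(\tau)=\bigO(\eps)$, so $x_2(\tau)=x_2(t)+\bigO(\eps^2)$. With $Q(\tau):=b\,x_2(\tau)\cos\tau$, this gives
\[
y(\tau)=Q(\tau)+\eps x_2(t)S(\tau)+\bigO(\eps^3).
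\]
On the window, $\ddot Q=b(L+5g/4)+\bigO(\eps)\ge bL$. The mean of $Q$ therefore exceeds its midpoint value by at least $bLd^2/6$. Consequently, for small $\eps$,
\[
\Delta(t)\le-\tfrac16bLn^2\eps+\bigO(\eps^2)\le-2c_0\eps ,
\]
where $c_0>0$ is independent of $\eps$.

Fix $h\in(0,1/4]$ with $A_0hK\le c_0$, and let $t_1\in[t_*,t_*+\eps]$ be a zero at which $S$ is increasing. On $J:=[t_1,t_1+h\eps]$ we have $0\le S\le A_0h$, so \eqref{speed} gives $\dot{\hat x}_2\le-c_0\gamma\eps S$. Hence $\hat x_2$ decreases on $J$ by at least
\[
c_0\gamma\eps\int_JS=\frac{c_0A_0(1-\cos2\pi h)}{4\pi^2}\,\gamma\eps^2 .
\]
But $\hat x_2=x_2+\tilde x_2$ changes by only $\bigO(\eps)$ on $J$. It follows that $\gamma\eps=\bigO(1)$. \hfill$\blacksquare$

\end{document}
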